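# Inference with unknown assignment probabilities: Soft-thresholding residuals gives the sharp design-based variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust standard errors from a weighted, fully interacted regression have been recommended for design-based inference, even when confounding cannot be ruled out. How much shorter can intervals be if each unit's probability of treatment is unknown and may depend on its potential outcomes? We answer this question for independent assignments, bounded data with observed overlap, and estimators defined by smooth estimating equations. The sharp bound on the asymptotic design variance has an explicit form. Within covariate levels, recenter the influence values, shrink their magnitudes by a constant in one arm, enlarge them by the same constant in the other, and minimize the sum of squares. A plug-in estimator is asymptotically conservative and attains this bound. For the entropy-balanced average treatment effect, it never exceeds the residualized variance. Conversely, no interval that is valid for the estimator's design-based center can have a smaller limiting length. For the entropy-balanced regression under a linear model with symmetric errors, this lower bound extends to the sample average treatment effect, even when the bias is known to be negligible. Examples show that the refinements used in experiments can undercover, as can the residualized interval for the design-weighted effect on the treated.

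## 1 Introduction

Hartman, Hazlett and Sadeghpour (2025, henceforth HHS) recommend that weighted comparisons use the HC0 standard error from a weighted version of Lin's (2013) regression. Their design-based argument takes the weights to be asymptotically equivalent to inverse assignment probabilities, and bounds an unidentified covariance by Young's inequality. They also maintain that this "residualized" standard error describes the variability of the estimate when the weights are misspecified or a confounder is missing. We ask how far it can be reduced while keeping that robustness.

For randomized experiments the corresponding question is settled. Neyman (1923) improved the conventional bound by the Cauchy–Schwarz inequality. Aronow, Green and Lee (2014), extending Robins (1988), obtained the sharp bound by matching outcome quantiles across arms, and Mikhaeil and Green (2026) extended it to regression adjustment. These arguments use the marginal distributions of both potential outcomes. When assignment probabilities are unknown and depend on outcomes, neither marginal is identified.

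The closest work in that setting is by Rambachan and Roth (2022). They prove that the conventional variance of a difference in means is conservative under arbitrary assignment probabilities, conditional on the number treated. Their Proposition 3.2 characterizes equality through the unobserved probabilities, but does not give the best bound that can be learned from data. Heng, Shen and Guo (2026) treat unknown probabilities by estimating them under ignorability.

We find the best bound (Theorem 1), estimate it (Theorem 2), and show that abandoning Wald intervals or changing the point estimate gains nothing further (Theorem 3). The bound involves two adjustments. One is to recenter by a function of the covariates, as in Abadie et al. (2020). The other, which appears to be new, is to soft-threshold one arm's residuals and inflate the other's. Its benefit depends on how much the arms' *mean absolute* residuals differ.

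## 2 Background

### 2.1 Notation and assumptions

A unit is a vector $U=(X,Y(0),Y(1),\pi)$, where $\pi\in[0,1]$ is its probability of treatment. Given a sample $\mathcal S=(U_1,\dots,U_n)$, the treatments $Z_i$ are independent Bernoulli$(\pi_i)$ variables. Write $O(z)=(X,z,Y(z))$ and $A=2Z-1$. The investigator sees only $O_i=O_i(Z_i)$. We place no restriction on how $\pi_i$ relates to the potential outcomes.

Let $P_n$ be the empirical law of the observations, and let $\bar P_n=\mathbb E[P_n\mid\mathcal S]$. We consider sequences of samples for which $\bar P_n$ converges weakly to a law $P$. We write $Ff=\int f\,dF$ and $e(x)=P(Z=1\mid X=x)$.

**Assumption 1 (Bounded data and observed overlap).** Covariates and potential outcomes lie in fixed compact Euclidean sets, and $\underline e\le e(X)\le1-\underline e$ for some $\underline e>0$.

**Assumption 2 (Smooth estimator).** The estimate $\hat\tau$ is the last coordinate of the root near $\theta_P$ of $P_ng(\cdot,\theta)=0$. Here $\theta$ has fixed dimension, $g$ and $\partial_\theta g$ are jointly continuous for $\theta$ near $\theta_P$, $Pg(\cdot,\theta_P)=0$, and $\Gamma=P\partial_\theta g(\cdot,\theta_P)$ is nonsingular.

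Both assumptions hold throughout. Let $T(F)$ be the estimate computed from a law $F$, so that $\hat\tau=T(P_n)$. The influence function $\psi$ is the last coordinate of $-\Gamma^{-1}g(\cdot,\theta_P)$.

Functions of $X$ do not vary across assignments. We may therefore work with $W=\psi-h(X)$ for any continuous $h$. Let $\hat W_i$ be estimates satisfying $\max_i|\hat W_i-W(O_i)|=o_p(1)$ whenever $\bar P_n\to P$. The usual plug-in values have this property.

### 2.2 Weighting methods

Assumption 2 accommodates parametric inverse propensity weights and smooth exact balancing weights, whether or not they are correctly specified. It excludes matching.

Our leading case is the residualized regression for the average treatment effect (ATE), with each arm entropy balanced (Hainmueller, 2012) on continuous features $\phi(X)$. Let $w_i$ be the weights, summing to one in each arm, and let $\hat\epsilon_i$ be the regression residuals. Appendix A1 shows that we may take

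$$\hat W_i=nA_iw_i\hat\epsilon_i. \tag{1}$$

HHS show that the HC0 variance under exact balance is $\sum_iw_i^2\hat\epsilon_i^2$. In this case, therefore, $n$ times the residualized variance is

$$\hat H=\frac1n\sum_i\hat W_i^2,\qquad\text{with limit}\quad H=PW^2.$$

For other weights, $\psi$ must include the terms due to estimating them.

## 3 The design-based framework: What does the interval cover?

**Estimands.** The estimator is centered at $\tau_n=T(\bar P_n)$. For the ATE regression, $\tau_n$ equals

$$\tau_{\rm SATE}=\frac1n\sum_i\{Y_i(1)-Y_i(0)\}$$

whenever the weights fitted to $\bar P_n$ are the true inverse probabilities. More generally, call a sequence of samples *centered* if $\sqrt n(\tau_n-\tau_{\rm SATE})\to0$. Otherwise, an interval for $\tau_n$ reports the estimate's variability and leaves its bias to a sensitivity analysis.

**Design variance.** For a unit $U$, put $W_z=W(O(z))$, $\Delta=W_1-W_0$ and $v(U)=\pi(1-\pi)\Delta^2$. Appendix A1 shows that

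$$\sqrt n(\hat\tau-\tau_n)=\frac1{\sqrt n}\sum_i(Z_i-\pi_i)\Delta_i+o_p(1). \tag{2}$$

The leading term has variance $V_n=n^{-1}\sum_iv(U_i)$. Call a sequence *regular* if $\bar P_n\to P$ and $\liminf V_n>0$.

A law $Q$ for units is *compatible* with $P$ if drawing $U\sim Q$ and then assigning treatment produces an observation with law $P$. Its design variance is $V(Q)=\mathbb E_Qv(U)$. The data cannot distinguish between compatible laws.

A law, or a sequence of samples, has *strict overlap* if its values of $\pi$ are bounded away from zero and one. The bound may differ between laws or sequences.

## 4 Quantifying design-based uncertainty

### 4.1 Overview of proposal

For a center $c$ and a threshold $r$, both real, define

$$\ell(w,z;c,r)=\bigl(|w-c|-(2z-1)r\bigr)_+^2 .$$

A positive $r$ shrinks treated values and inflates control values. A negative $r$ does the reverse.

To see why this is safe, fix a unit and set $D_1=(|W_1-c|-r)_+$ and $D_0=(|W_0-c|+r)_+$. The thresholds cancel, so $D_1+D_0\ge|W_1-c|+|W_0-c|\ge|\Delta|$. Also,

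$$\pi(1-\pi)(D_1+D_0)^2=\pi D_1^2+(1-\pi)D_0^2-\{\pi D_1-(1-\pi)D_0\}^2,$$

an identity that Rambachan and Roth apply to ordinary residuals. Hence, whatever the value of $\pi$,

$$v(U)\le\mathbb E[\ell(W,Z;c,r)\mid U]\qquad\text{for all }c,r. \tag{3}$$

We choose $c$ and $r$ to make the right side small. Divide the units into $J_n$ cells using only their covariates, and compute

$$\hat V=\frac1n\sum_{j=1}^{J_n}\ \min_{c,r}\sum_{i\in\text{cell }j}\bigl(|\hat W_i-c|-A_ir\bigr)_+^2 . \tag{4}$$

Each minimization is a convex problem in two variables, and a single cell is allowed. With $q=\Phi^{-1}(1-\alpha/2)$ and $0<\alpha<1$, the proposed interval is $\hat\tau\pm q(\hat V/n)^{1/2}$.

### 4.2 The sharp bound

Although (3) uses only two constants at each covariate value, no better bound exists. Define

$$L_x(c,r)=\mathbb E_P[\ell(W,Z;c,r)\mid X=x],\qquad V^*=\mathbb E_P\Bigl[\min_{c,r}L_X(c,r)\Bigr].$$

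**Theorem 1.** The maximum of $V(Q)$ over laws compatible with $P$ is attained and equals $V^*$. The supremum over compatible laws with strict overlap is also $V^*$.

The proof, in Appendix A2, pairs treated and control outcomes whose values of $W$ lie on opposite sides of $c$. It gives each such pair the treatment probability $D_0/(D_0+D_1)$, which makes (3) an equality. The first-order conditions for $c$ and $r$ ensure that this pairing reproduces $P$.

To compare $V^*$ with $H$, let $d(X)=\mathbb E_P[\,A|W|\mid X]$. In our leading case, if the limiting weights are $1/e(X)$ and $1/(1-e(X))$, then

$$d(X)=\mathbb E[\,|\epsilon|\mid X,Z=1]-\mathbb E[\,|\epsilon|\mid X,Z=0],$$

where $\epsilon$ is the limiting regression residual.

**Corollary 1.**

(a) $V^*=H$ if and only if $\mathbb E[W\mid X]=0$ and $d(X)=0$ almost surely.

(b) $H-V^*\ge\mathbb E[d(X)^2]$.

(c) If $W$ is symmetric about zero given $(X,Z)$, then $H-V^*\le\mathbb E\bigl[d(X)^2/\min\{e(X),1-e(X)\}\bigr]$.

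Part (a) says exactly when the residualized variance cannot be reduced. This can happen even if the two arms have very different residual variances (Section 5.2).

### 4.3 Attaining the bound

**Theorem 2.** In every sample, $\hat V\le\hat H$. Suppose $J_n=o(n)$. Then, along every regular sequence:

(a) $\hat V\ge V_n-o_p(1)$, and the proposed interval covers $\tau_n$ with probability at least $1-\alpha-o(1)$. If the sequence is centered, the same holds for $\tau_{\rm SATE}$.

(b) If the largest cell diameter tends to zero, then $\hat V\le V^*+o_p(1)$.

The proof is in Appendix A3. A grid of cubes with side $n^{-1/(2\dim X)}$ meets both conditions on the cells. The optimal center and threshold need not be smooth in $X$.

### 4.4 A lower bound for all intervals

A sharp variance bound leaves open the possibility that some other construction gives a shorter interval. The next result rules this out. Its second part uses the following condition.

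**Condition S.** Under $P$, $Y=m_Z(X)+\epsilon$, with $\epsilon$ symmetric about zero given $(X,Z)$. Moreover, $T(P)=\mathbb E[m_1(X)-m_0(X)]$, and $W$ equals $\epsilon$ times a function of $(X,Z)$.

Our leading case satisfies Condition S if each arm follows a linear model in $\phi$ with symmetric, possibly heteroskedastic, errors.

**Theorem 3.** Suppose $V^*>0$. Let $C_n$ be any interval computed from $O_1,\dots,O_n$. Suppose that $\Pr(\sqrt n\,|C_n|\le\lambda)\to1$ when the observations are independent draws from $P$. Then

$$\lambda\ \ge\ 2q\sqrt{V^*}$$

in each of the following cases.

(a) $C_n$ covers $\tau_n$ with probability at least $1-\alpha-o(1)$ along every regular sequence with strict overlap.

(b) Condition S holds, and $C_n$ covers $\tau_{\rm SATE}$ with probability at least $1-\alpha-o(1)$ along every *centered* regular sequence with strict overlap.

The proof is in Appendix A4. By Theorem 2, the proposed interval with $o(n)$ shrinking cells meets both coverage requirements. It also meets the length requirement for every $\lambda>2q\sqrt{V^*}$, as one sees by drawing units from the extremal law of Theorem 1. The constant is therefore exact.

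The bound holds separately at each $P$. A procedure with either coverage guarantee must incur this length even when the data happen to come from a randomized experiment. Part (b) shows that, under Condition S, knowing the bias to be negligible does not help.

### 4.5 Weights from any source

Inequality (3) has a finite-sample consequence that needs neither assumption and so applies to matching as well.

**Proposition 1.** Let $\hat\tau$ be any real-valued statistic. For each $i$, let $c_i$ and $r_i$ be functions of the covariates and of $(Z_j,Y_j)_{j\ne i}$. Then

$$\operatorname{Var}(\hat\tau\mid\mathcal S)\le\mathbb E\Bigl[\sum_i\bigl(|\hat\tau-c_i|-A_ir_i\bigr)_+^2\Bigm|\mathcal S\Bigr].$$

*Proof.* The Efron–Stein inequality bounds the variance by $\sum_i\mathbb E[\operatorname{Var}(\hat\tau\mid Z_{-i},\mathcal S)\mid\mathcal S]$. Given $Z_{-i}$, apply (3) to the two possible values of $\hat\tau$. ∎

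Taking $c_i$ to be the leave-one-out estimate and $r_i=0$ gives a familiar jackknife bound (Efron and Stein, 1981; see Park and Wager, 2026, for design-based versions). The proposition allows a threshold fitted to the other units. We do not claim sharpness at this level of generality.

## 5 Examples

### 5.1 Most of the experimental gain can survive

Suppose there are no covariates, $e=1/2$, and outcomes are uniform in each arm with standard deviations $\sigma_1$ and $\sigma_0$. Then $H=2(\sigma_1^2+\sigma_0^2)$. If assignment is known to be random, the sharp bound is $H-(\sigma_1-\sigma_0)^2$. Corollary 1(b) gives

$$V^*\le H-\tfrac34(\sigma_1-\sigma_0)^2 .$$

At least three quarters of the gain thus survives arbitrary confounding. When $\sigma_1=3\sigma_0$, the variance falls by at least 15%, compared with 20% in an experiment.

### 5.2 None of it need survive

Again there are no covariates. For $a>1$, take equal numbers of the four types

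$$(Y(1),Y(0))=\pm(y,1),\qquad\pi=\frac1{1+y},\qquad y\in\{a,1/a\}.$$

Then $e=1/2$ and $\tau_n=\tau_{\rm SATE}=0$, so the difference in means is exactly centered. Since $W=2AY$, we have $v(U)=\mathbb E[W^2\mid U]=4y$, and hence

$$V_n=V^*=H=2(a+1/a).$$

The treated variance is $\sigma_1^2=a+1/a-1$ and the control variance is one. Both mean absolute residuals equal one.

The Aronow–Green–Lee bound is $\sigma_1^2+3$, and Neyman's Cauchy–Schwarz bound is $(\sigma_1+1)^2$. Both are too small. For $a=9$, the assignment probabilities are $0.1$ and $0.9$, and the formulas give:

| Bound | Value | Limiting coverage of a 95% interval |
|---|---|---|
| HC0 and $V^*$ | 18.2 | 95% |
| Cauchy–Schwarz | 14.8 | 92% |
| Aronow–Green–Lee | 11.1 | 87% |

As $a\to\infty$, both experimental bounds approach half the true variance.

### 5.3 The effect on the treated

HHS also propose a design-weighted sample effect on the treated, $\mathbb E[\sum_iZ_i\tau_i/\sum_iZ_i\mid\mathcal S]$, where $\tau_i=Y_i(1)-Y_i(0)$. For this target, the residualized variance can fall *below* $V^*$.

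Take equal numbers of units with $X=\pm1$. Let $\phi=X$, $\pi=1/2$, $Y(0)=0$ and $Y(1)=X$. Both the weighting model and the outcome model are correct, and the target is zero. The estimate is the treated mean of $X$, so $\psi=2ZX$ and $\sqrt n\hat\tau\to N(0,1)$ in law. Every regression residual is zero, so the coverage of the HC0 interval tends to zero.

Here $v(U)=4\pi(1-\pi)\le1$ under every compatible law, so $V^*=1$. Because $Y(0)=0$, we have $\tau_n=\sum_i\pi_i\tau_i/\sum_i\pi_i$. Under strict overlap this differs from the HHS target only by the $O(1/n)$ bias of a ratio.

The proof of Theorem 3(a), with $Q$ the law just described, uses only the designs $\operatorname{logit}\pi_i=2tX_i/\sqrt n$. It therefore shows that limiting length $2q/\sqrt n$ is unavoidable even when a logistic assignment model is known to hold. Applying (4) to the full influence function restores coverage.

## 6 Discussion

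For smooth estimators under independent assignment, two adjustments exhaust the possible first-order improvements to a design-based variance that must tolerate arbitrary confounding. One can recenter by a function of the covariates, and one can trade residual magnitude between the arms. For the entropy-balanced ATE, the recommendation of HHS is optimal exactly under the two moment conditions of Corollary 1(a).

The result also separates two frameworks that HHS treat together. In our leading case, if $\mathbb E[\epsilon\mid X,Z]=0$, the model-based variance of the linear term converges to $H$. Whenever $V^*<H$, the shorter interval is therefore unsuitable for model-based or superpopulation targets. In that case the two frameworks share a standard error only because its design-based use is conservative.

Our coverage guarantees are asymptotic. Minimizing within small cells biases $\hat V$ downward, and we have not studied how to choose cells in finite samples. We also have not determined the sharp bound when the odds of $\pi_i$ are known to lie within a given factor of the odds of $e(X_i)$. That bound lies between the covariate-specific Aronow–Green–Lee bound and $V^*$.

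# Appendix

## A1 Linearization

### A1.1 Smooth estimators

We record the standard argument in the form needed here. Choose a closed ball $\Theta$ around $\theta_P$ on which $\|I-\Gamma^{-1}P\partial_\theta g(\cdot,\theta)\|\le1/4$. The functions $g(\cdot,\theta)$ and $\partial_\theta g(\cdot,\theta)$, for $\theta\in\Theta$, form compact sets in the supremum norm. Their integrals therefore converge uniformly as $F\to P$ weakly.

For $F$ near $P$, the map $\theta\mapsto\theta-\Gamma^{-1}Fg(\cdot,\theta)$ is thus a $1/2$-contraction of $\Theta$ into itself. Its unique fixed point $\theta(F)$ satisfies $\|\theta(F)-\theta_P\|\le2\|\Gamma^{-1}Fg(\cdot,\theta_P)\|\to0$. The last coordinate of $\theta(F)$ defines $T(F)$. Integrating the derivative along the segment between two roots gives

$$\theta(F')-\theta(F)=-\{\Gamma^{-1}+o(1)\}(F'-F)g(\cdot,\theta(F))\qquad\text{as }F,F'\to P. \tag{A1}$$

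Take $F=\bar P_n$ and $F'=P_n$. By Chebyshev's inequality, $(P_n-\bar P_n)f_n=O_p(\|f_n\|_\infty/\sqrt n)$ for nonrandom functions $f_n$. In particular, $P_n\to P$ in probability. Apply the same bound to $g(\cdot,\theta_P)$ and to $g(\cdot,\theta(\bar P_n))-g(\cdot,\theta_P)$, which tends uniformly to zero. This yields $\hat\tau-\tau_n=(P_n-\bar P_n)\psi+o_p(n^{-1/2})$, which is (2).

Taking instead $F=P$ in (A1) gives

$$T(F')=T(P)+F'\psi+o(\|F'g(\cdot,\theta_P)\|). \tag{A2}$$

### A1.2 Entropy balancing

Let $G=(1,\phi^\top)^\top$, $\omega_z=\exp(\eta_z^\top G)$ and $\epsilon=Y-\beta_Z^\top G$. The residualized ATE estimate solves the estimating equations with components

$$(1\{Z=z\}\omega_z-1)G,\qquad 1\{Z=z\}\omega_z\epsilon G\quad(z=0,1),\qquad(\beta_1-\beta_0)^\top G+A\omega_Z\epsilon-\tau .$$

Suppose the balance equations have a solution under $P$ and each arm's Gram matrix is nonsingular. Then $\Gamma$ is block triangular and nonsingular, and strict convexity makes the root unique.

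The expected derivative of the last component with respect to $\beta_z$ vanishes by balance. Its expected derivative with respect to $\eta_z$ vanishes by the normal equations. This is the orthogonality used by Vermeulen and Vansteelandt (2015), and it needs no correct model. The last row of $\Gamma$ is therefore $(0,\dots,0,-1)$, and $\psi$ is the last component itself.

Subtracting $h(X)=(\beta_1-\beta_0)^\top G-T(P)$ leaves $W=A\omega_Z\epsilon$. Since $w_i=\hat\omega_{Z_i}(X_i)/n$, its plug-in estimate is (1).

## A2 The sharp bound

### A2.1 Proof of Theorem 1

**Minimizers.** Let $B=1+\|W\|_\infty$ and $\mathcal R=[-B,B]\times[-2B,2B]$. For $|w|\le B$, moving $c$ to the nearest point of $[-B,B]$ cannot increase $\ell$. After this, moving $r$ to the nearest point of $[-2B,2B]$ cannot increase it either, since the thresholded arm's loss stays at zero.

Hence the continuous function $L_x$ has a global minimizer in $\mathcal R$. A function that is measurable in $x$ and continuous on a fixed compact set has a measurable minimizer (Aliprantis and Border, 2006, Theorem 18.19). Fix one, $(c(x),r(x))$.

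**Upper bound.** Apply (3) with $(c(X),r(X))$ and average over any compatible $Q$. This gives $V(Q)\le V^*$.

**Constructing compatible laws.** Fix $x$ and suppress it. Put $p_1=e$ and $p_0=1-e$, and let $\mu_z$ be the law of $Y$ given $X=x$ and $Z=z$. Suppose nonnegative functions $f_1,f_0$ of $(y_1,y_0)$ satisfy, almost everywhere,

$$\int f_1\,d\mu_0=p_1,\qquad\int f_0\,d\mu_1=p_0. \tag{A3}$$

Draw $(Y(1),Y(0))$ with density $f_1+f_0$ relative to $\mu_1\otimes\mu_0$, and set $\pi=f_1/(f_1+f_0)$. By (A3), the resulting law is compatible with $P$. Its conditional design variance is

$$\iint\frac{f_1f_0}{f_1+f_0}\,\Delta^2\,d\mu_1\,d\mu_0, \tag{A4}$$

with $0/0=0$. Such pairs are called semi-couplings by Chizat et al. (2018).

**First-order conditions.** Evaluate $D_z=D_z(y_z)$ at the minimizer, and write $D=D_Z$. Expectations in this step are conditional on $X=x$. Since $\ell$ is locally Lipschitz, we may take one-sided derivatives under the expectation. The derivative in $r$ and the two one-sided derivatives in $c$ give

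$$\mathbb E[AD]=0,\qquad\bigl|\mathbb E[\operatorname{sign}(W-c)D]\bigr|\le\mathbb E[D\,1\{W=c\}],$$

where $\operatorname{sign}(0)=0$. We can therefore choose $\kappa\in[0,1]$, measurably in $x$, such that

$$\mathbb E[\operatorname{sign}(W-c)D]+(2\kappa-1)\mathbb E[D\,1\{W=c\}]=0 .$$

Define

$$D_z^+=D_z\bigl(1\{W_z>c\}+\kappa1\{W_z=c\}\bigr),\qquad D_z^-=D_z-D_z^+,\qquad a_z^\pm=p_z\int D_z^\pm\,d\mu_z .$$

The two conditions now read $a_1^++a_1^-=a_0^++a_0^-$ and $a_1^++a_0^+=a_1^-+a_0^-$. Together they imply

$$a_1^+=a_0^-,\qquad a_1^-=a_0^+. \tag{A5}$$

**The extremal law.** We use a size-biased pairing of the kind in Hall's (1968) Skorokhod embedding. Set

$$K=p_1p_0\left(\frac{D_1^+D_0^-}{a_1^+}+\frac{D_1^-D_0^+}{a_1^-}\right),$$

omitting any term whose denominator is zero. By (A5), both factors in an omitted numerator vanish almost everywhere. Again by (A5),

$$\int K\,d\mu_0=p_1D_1,\qquad\int K\,d\mu_1=p_0D_0 .$$

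Let $f_z=K/D_z$ where $D_z>0$, and $f_z=p_z$ where $D_z=0$. Then (A3) holds.

Wherever $K>0$, both $D_1$ and $D_0$ are positive and $c$ lies weakly between $W_1$ and $W_0$. On this set,

$$|\Delta|=D_1+D_0,\qquad\frac{f_1f_0}{f_1+f_0}=\frac K{D_1+D_0}.$$

The integrand in (A4) is nonnegative elsewhere, so (A4) is at least

$$\iint K(D_1+D_0)\,d\mu_1\,d\mu_0=p_1\int D_1^2\,d\mu_1+p_0\int D_0^2\,d\mu_0=\min L_x .$$

Averaging over $X$ gives a compatible law with $V(Q)\ge V^*$.

**Strict overlap.** For each $x$, both $f_1$ and $f_0$ are bounded by the finite number $\bar f(x)=1+4B(1/a_1^++1/a_1^-)$, again omitting terms with zero denominators. For $0<\delta<1$, replace $f_z$ by $(1-\delta)f_z+\delta p_z$ when $\bar f(x)\le1/\delta$, and by $p_z$ otherwise.

This preserves (A3) and puts both functions in $[\delta\underline e,1/\delta]$. The new law therefore has strict overlap. The expression $f_1f_0/(f_1+f_0)$ is nondecreasing in each argument and homogeneous of degree one. So the new design variance is at least

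$$(1-\delta)\,\mathbb E\bigl[1\{\bar f(X)\le1/\delta\}\min L_X\bigr],$$

which tends to $V^*$ as $\delta\to0$. ∎

### A2.2 Proof of Corollary 1

(a) The function $L_x$ is convex. For $w\neq0$, $\ell$ is differentiable at $(c,r)=(0,0)$. For $w=0$, it is at most $(|c|+|r|)^2$ and so has derivative zero there. By dominated convergence, $L_X$ has gradient $-2(\mathbb E[W\mid X],d(X))$ at the origin. The origin is a minimizer exactly when this gradient vanishes, and $\mathbb EL_X(0,0)=H$.

(b) Dropping the positive part gives

$$L_X(0,d(X))\le\mathbb E[(|W|-Ad(X))^2\mid X]=\mathbb E[W^2\mid X]-d(X)^2 .$$

(c) By symmetry, $L_x$ is even in $c$. By convexity we may therefore set $c=0$. For $u,s\ge0$, we have $(u-s)_+^2\ge u^2-2su$. Use this in the thresholded arm, and expand the square in the inflated arm, to obtain

$$L_X(0,r)\ge\mathbb E[W^2\mid X]-2r\,d(X)+\min\{e(X),1-e(X)\}\,r^2 .$$

Minimizing over $r$ and averaging over $X$ proves the claim. ∎

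## A3 Proof of Theorem 2

Choosing $c=r=0$ shows that $\hat V\le\hat H$.

With probability tending to one, all $|\hat W_i|\le B$, so the minimizations in (4) may be restricted to $\mathcal R$. On $[-B,B]\times\mathcal R$, the loss is bounded and Lipschitz in $(w,c,r)$. Replacing $\hat W_i$ by $W(O_i)$ therefore changes $\hat V$ by $o_p(1)$, and we make this replacement.

(a) Let $n_j$ be the size of cell $j$, and let $S_j(c,r)$ be its sum of losses. Cover $\mathcal R$ by a $\delta$-net with $N_\delta$ points. At each point, $S_j$ has standard deviation at most $C\sqrt{n_j}$, where $C$ depends only on $B$. Hence

$$\mathbb E\sup_{\mathcal R}|S_j-\mathbb ES_j|\le C\delta n_j+CN_\delta\sqrt{n_j}.$$

Summing over cells and dividing by $n$ gives at most $C\delta+CN_\delta\sqrt{J_n/n}$. Let $n\to\infty$ and then $\delta\to0$. Together with (3), this yields

$$\hat V=\frac1n\sum_j\min_{\mathcal R}\mathbb ES_j+o_p(1)\ \ge\ V_n-o_p(1).$$

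The summands in (2) are independent and bounded, and $\liminf V_n>0$. Lindeberg's theorem gives $\sqrt{n/V_n}\,(\hat\tau-\tau_n)\to N(0,1)$ in law, and coverage follows. Along a centered sequence, replacing $\tau_n$ by $\tau_{\rm SATE}$ changes this statistic by $o(1)$.

(b) Fix $\delta>0$. Approximating the measurable minimizer in $L^1(P)$ gives a continuous map $(\tilde c,\tilde r)$ into $\mathcal R$ with $\mathbb EL_X(\tilde c(X),\tilde r(X))\le V^*+\delta$. In each cell, use the value of this map at one member's covariates. Uniform continuity and the shrinking diameters give

$$\hat V\le P_n\,\ell(W,Z;\tilde c(X),\tilde r(X))+o_p(1)\le V^*+\delta+o_p(1).$$

The last step holds because the integrand is continuous and $P_n\to P$ in probability. Since $\delta$ is arbitrary, (b) follows. ∎

## A4 Proof of Theorem 3

Fix a compatible law $Q$ with strict overlap and $V=V(Q)>0$. By Theorem 1, it suffices to show that $\lambda\ge2q\sqrt V$. We perturb the assignment probabilities so that the target moves by $tV/\sqrt n$, while the data carry information $V$ about $t$.

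### A4.1 Preliminaries for part (b)

Write $\epsilon_z=Y(z)-m_z(X)$. Reflect $Q$ by reversing the signs of both errors while keeping $X$ and $\pi$. By Condition S, the reflected law is compatible and has the same design variance. Its outcomes remain in the outcome space, because strict overlap makes the conditional law of $Y(z)$ absolutely continuous with respect to the symmetric law $\mu_z$. After averaging $Q$ with its reflection, we may assume that

$$\mathbb E_Q[Y(1)-Y(0)]=T(P). \tag{A6}$$

Next define laws $Q^+$ and $Q^-$ by

$$f_1=p_1\bigl(1\mp\tfrac12\operatorname{sign}\epsilon_0\bigr),\qquad f_0=p_0\bigl(1\pm\tfrac12\operatorname{sign}\epsilon_1\bigr).$$

Symmetry gives (A3), so both laws are compatible. Both have strict overlap. Their average effects are $T(P)\pm b$, where

$$b=\tfrac12\,\mathbb E\Bigl[p_0\int|\epsilon_1|\,d\mu_1+p_1\int|\epsilon_0|\,d\mu_0\Bigr].$$

We have $b>0$, since otherwise $W=0$ almost surely and $V^*=0$.

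### A4.2 A family of samples

In case (a), let $k=0$. In case (b), let $k=\lceil n^{3/4}\rceil$. Put $N=n-k$, and draw $U_1,\dots,U_N$ independently from $Q$. For fixed $t\in\mathbb R$, replace their probabilities by $\pi_i^t$, where

$$\operatorname{logit}\pi_i^t=\operatorname{logit}\pi_i+\frac{t\Delta_i}{\sqrt n},\qquad\text{so that}\qquad\pi_i^t=\pi_i+\frac{t\pi_i(1-\pi_i)\Delta_i}{\sqrt n}+O(n^{-1}) \tag{A7}$$

uniformly in $i$. Using the unperturbed probabilities, define

$$M_n(t)=T(P)+\frac1n\sum_{i\le N}\bigl\{\pi_i\psi(O_i(1))+(1-\pi_i)\psi(O_i(0))\bigr\}+\frac{tV}{\sqrt n}.$$

The summands are bounded and have mean $P\psi=0$.

In case (b), the last $k$ units serve to cancel the bias. By (A6),

$$R_n=n\{M_n(t)-T(P)\}-\sum_{i\le N}\{Y_i(1)-Y_i(0)-T(P)\}=O_p(\sqrt n).$$

Thus $|R_n|\le kb$ with probability tending to one. On this event, draw the last $k$ units independently from the mixture of $Q^+$ and $Q^-$ whose average effect is $T(P)+R_n/k$. Otherwise, draw them from $Q^+$. Their total effect differs from its conditional mean by $O_p(\sqrt k)$. Hence

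$$\tau_{\rm SATE}=M_n(t)+o_p(n^{-1/2}). \tag{A8}$$

Every such mixture is compatible with $P$. The last $k$ *observations* are therefore independent draws from $P$, independent of the first $N$ units and their assignments, for every $t$.

In both cases, compatibility and (A7) give $\bar P_nf-Pf=O_p(n^{-1/2})$ for each bounded $f$. So $\bar P_n\to P$ in probability, and (A2) applies with remainder $o_p(n^{-1/2})$. The perturbation contributes $tV/\sqrt n+o_p(n^{-1/2})$ to $\bar P_n\psi$, and the last $k$ units contribute $O_p(\sqrt k/n)$. Therefore

$$\tau_n=M_n(t)+o_p(n^{-1/2}). \tag{A9}$$

Also, $V_n\to V$ in probability, and all assignment probabilities lie in a fixed closed subinterval of $(0,1)$.

The coverage hypothesis transfers to these random samples. To see this, choose $\delta_n\downarrow0$ slowly enough that, with probability tending to one, the sample satisfies the following:

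- $\bar P_n$ is within $\delta_n$ of $P$ in a metric for weak convergence;
- $V_n\ge V/2$, and the probabilities lie in the subinterval above;
- in case (b), $\sqrt n\,|\tau_n-\tau_{\rm SATE}|\le\delta_n$.

The hypothesis applies to every sequence of such samples, including one whose coverage is within $1/n$ of the worst at each $n$. The unconditional coverage is thus at least $1-\alpha-o(1)$.

### A4.3 The testing argument

Let $\mathbb P_t$ be the joint law of the unperturbed units $U_1,\dots,U_N$, their assignments, and the last $k$ observations. These variables determine $C_n$ and every $M_n(t)$. Under $\mathbb P_0$, the observed data are independent draws from $P$.

The likelihood ratio $\Lambda_t=d\mathbb P_t/d\mathbb P_0$ satisfies

$$\log\Lambda_t=\sum_{i\le N}\Bigl[\frac{t\Delta_iZ_i}{\sqrt n}-\log\bigl\{1-\pi_i+\pi_i\exp(t\Delta_i/\sqrt n)\bigr\}\Bigr]=t\xi_n-\frac{t^2V}2+o_p(1).$$

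Here $\xi_n=n^{-1/2}\sum_{i\le N}(Z_i-\pi_i)\Delta_i$ converges in law to $N(0,V)$ under $\mathbb P_0$.

Each $\Lambda_t$ is nonnegative, has mean one, and converges in law to a variable with mean one. It is therefore uniformly integrable, and $\mathbb P_t$ is contiguous to $\mathbb P_0$ (compare van der Vaart, 1998, Lemma 6.4). In particular, $\mathbb P_t(\sqrt n|C_n|\le\lambda)\to1$.

Choose $s>\lambda/V$ and $\delta>0$ with $\lambda+2\delta<sV$. For $j=1,\dots,m$, let

$$E_j=\bigl\{\sqrt n\,|C_n|\le\lambda,\ \ \sqrt n\operatorname{dist}(M_n(js),C_n)\le\delta\bigr\}.$$

The points $M_n(js)$ are spaced $sV/\sqrt n$ apart, so these events are disjoint. Coverage, together with (A9) in case (a) or (A8) in case (b), gives $\liminf\mathbb P_{js}(E_j)\ge1-\alpha$. Hence

$$m(1-\alpha)\le\liminf_n\sum_j\mathbb E_0[\Lambda_{js}1_{E_j}]\le\lim_n\mathbb E_0\max_j\Lambda_{js}.$$

By joint convergence and uniform integrability, the last limit is the integral of the pointwise maximum of the $N(js\sqrt V,1)$ densities. Splitting the line at the midpoints between their means shows that this integral equals

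$$1+(m-1)\bigl\{2\Phi(s\sqrt V/2)-1\bigr\}.$$

Divide by $m$ and let $m\to\infty$ to obtain $s\sqrt V\ge2q$. Letting $s\downarrow\lambda/V$ gives $\lambda\ge2q\sqrt V$. Finally, Theorem 1 allows $V$ to approach $V^*$. ∎
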